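# Learning Operator Models of Bounded Depth Without Spectral Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for spectral learning depend on singular values of the target, which can be exponentially small. We remove this dependence for all string distributions built from a bounded number of alternating layers of mixture and concatenation. For depth $d$, length $n$, alphabet size $m$ and mixtures of at most $k$ terms, we learn the distribution to $\ell_1$ error $\varepsilon$ from independent examples in time $\exp(O(\log^{d+1}(nmk/\varepsilon)))$. The algorithm is not told how the string is segmented, and different mixture components may segment it differently. No rank, separation or minimum-weight condition is needed. The exponent $d+1$ is optimal for statistical query algorithms at every depth. The method minimizes a convex local loss over a basis that it generates from its own intermediate estimates.

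## 1. Introduction

Spectral methods learn a latent variable model by representing it with observable operators and recovering these from a block of the Hankel matrix. They apply to hidden Markov models (Hsu et al., 2009), weighted automata (Bailly et al., 2009) and latent trees (Parikh et al., 2011). Balle et al. (2012) recast them as the minimization of a local loss, and proved that a random choice of prefixes and suffixes yields a correct loss. The size of their random basis is governed by smallest singular values that depend on the target.

Some such restriction is believed necessary, because degenerate hidden Markov models can encode noisy parity (Mossel & Roch, 2005). The question is which latent structures can be learned for *all* values of their parameters.

Few answers are known. Trees with two states per node are learnable in polynomial time (Cryan et al., 2001). A single hidden variable with $k$ values gives a mixture of product distributions. For binary observations, Feldman et al. (2008) learn these in time $(n/\varepsilon)^{O(k^3)}$. Chen and Moitra (2019) reduce the exponent to $O(k^2)$, and obtain $n^{O(\log k)}$ for mixtures of subcubes, up to factors depending on $k$ and $\varepsilon$. Faster identification is possible under separation (Gordon et al., 2024).

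Nesting mixtures and products gives sum-product networks (Poon & Domingos, 2011). Their sample complexity is polynomial when the network is a known tree (Aden-Ali & Ashtiani, 2020). We know of no subexponential-time learner for general networks with even two layers of mixtures.

Our first contribution is a quasi-polynomial time algorithm for every constant depth. It applies to all networks whose products concatenate substrings, and it is not given the network. The result is a generative counterpart of the theorem of Linial et al. (1993) on constant-depth circuits. Here, however, there is no known background distribution in which to expand the target.

Our second contribution is a way of choosing the local loss. The main obstacle is that the points at which a component cuts the string need not be identifiable, and there are exponentially many candidates. We never find them. Instead, we express an unknown likelihood ratio through its imaginary powers. These have modulus one and factor over the unknown segments, which places the component near a small, explicit linear space.

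Our third contribution is a statistical query lower bound with the same exponent.

Several ingredients have precedents. Gatmiry et al. (2024) learn Gaussian mixtures by low-degree expansions around warm starts taken from the current model. Our reweighting step combines greedy likelihood ascent (Li & Barron, 1999) with the eigenvalue tests of robust statistics (Diakonikolas et al., 2016). We also use the Hoeffding–Efron–Stein decomposition, properly weighted samples (Liu, 2001), and the parity argument of Kearns (1998) and Blum et al. (1994).

## 2. Weighted Automata and Depth

### 2.1. Preliminaries and Notation

Let $|\Sigma|=m\ge2$ and $n\ge2$. The letters $I,J$ denote intervals of $[n]$. We write $U$ for the uniform distribution on $\Sigma^I$, and $P_I$ for the marginal of $P$ on $I$. For functions on adjacent intervals, the *concatenation* is $(f\otimes g)(uv)=f(u)g(v)$. A measure $R$ has mass $|R|$. If $R>0$ and $F$ is complex valued, put
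$$\|F\|_R^2=\sum_y |F(y)|^2/R(y).$$
By Cauchy–Schwarz, $\|F\|_1\le |R|^{1/2}\|F\|_R$. A norm without a subscript is the $\ell_2$ norm.

The depth $d\ge1$ is fixed, and constants in $O(\cdot)$ may depend on it. Let $\ell=\ln(nmk/\varepsilon)$, where $0<\varepsilon\le1/2$. A quantity is *moderate* if it lies between $e^{-O(\ell)}$ and $e^{O(\ell)}$. Running times count operations on real numbers, including elementary functions and random draws.

### 2.2. Probability Distributions of Bounded Depth

A distribution has *depth 0* if it is a distribution on a single position. It has *depth $j$* if it is a mixture of at most $k$ products
$$M_1\otimes\cdots\otimes M_q,$$
whose factors have depth $j-1$. Each product has its own partition into intervals and any number $q\ge1$ of factors. We say that these products have *level* $j$.

A distribution of depth $d$ is computed by a weighted automaton with $O(nk^d)$ states, which remember the position and at most $d$ mixture choices. The class contains:

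- all sum-product networks of size $k$ with interval scopes and at most $d$ product gates on any path;
- all latent tree models of height $d$ with $k$ hidden states, with the leaves listed in planar order;
- all hierarchical models in which each of $d$ nested hidden variables is redrawn at fixed but unknown positions, which may depend on the variables above it.

**Theorem 1.** *Let $P=(1-\eta)M^\circ+\eta P'$, where $M^\circ$ is a distribution of depth $d$ on $\Sigma^n$, $P'$ is any distribution, and $0\le\eta\le1/2$. There is an algorithm that, given $n,m,k,d,\varepsilon$ and independent examples from $P$, runs in time $\exp(O(\ell^{d+1}))$ and with probability at least $0.9$ returns a nonnegative function $\widehat P$ with*
$$\|\widehat P-P\|_1\le\varepsilon+C\sqrt\eta ,$$
*where $C$ is a universal constant. Within the same time bound, and without further examples, one can evaluate $\widehat P$ and draw from a distribution satisfying the same error bound.*

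*The examples are used only through statistical queries of tolerance $\exp(-O(\ell^{d+1}))$.*

The case $\eta=0$ is ordinary distribution learning.

### 2.3. Accessible Measures

A positive measure $\mu$ on $\Sigma^I$ is *accessible* if we can evaluate it and have a randomized *completion procedure* for it. Given any prefix $x$, this procedure returns an extension $Y\in\Sigma^I$ and a weight $W>0$ such that
$$\mathbb E[W\mathbf 1\{Y=y\}]=\mu(y)\ \text{ for all $y$ extending $x$},\qquad \mathbb EW^2\le(1+1/n)(\mathbb EW)^2 .$$
The uniform distribution is accessible. Medians of means of $W$ estimate the mass of any prefix to any relative accuracy. Likewise, $W\phi(Y)$ estimates $\sum\mu\phi$ for bounded $\phi$. The cost is polynomial in the inverse accuracy and in the bound on $\phi$, and logarithmic in the inverse failure probability.

**Lemma 2.** *The following operations preserve accessibility:*

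1. *passing from $\mu$ to an evaluable $\mu'$ with $c\mu\le\mu'\le cA\mu$, using $\mathrm{poly}(n,A)$ calls;*
2. *forming a positive combination of $t$ concatenations, using $\mathrm{poly}(n,t)$ calls;*
3. *forming $\sum_{\mathcal P}\bigotimes_{J\in\mathcal P}\mu_J$ over all partitions $\mathcal P$ of $I$ into intervals, using $\mathrm{poly}(n)$ calls.*

*Proof.* To merge pairs $(Y_i,W_i)$, return $Y_i$ with probability proportional to $W_i$, together with the weight $\sum_iW_i$. This is unbiased for the sum of the measures. Merging $t$ independent runs and dividing the weight by $t$ divides the relative variance by $t$. It therefore suffices to bound $\mathbb EW^2/(\mathbb EW)^2$.

For (1), multiply $W$ by $\mu'(Y)/\mu(Y)$. The ratio is then at most $2A^2$. For a concatenation, complete the factors independently and multiply their weights. The ratio is at most $(1+1/n)^n\le e$. By Minkowski's inequality, merging preserves this bound even for dependent terms, which gives (2). For (3), complete each $\mu_J$ once and carry out the merge by dynamic programming. □

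## 3. Learning via Loss Minimization

Let $\mathcal D$ be a finite set of complex functions on $\Sigma^I$, and write $F_a=\sum_{G\in\mathcal D}a_GG$. We call $(\nu,\mathcal D)$ a *$(B,\delta)$-basis* for $M$ if

- $|\mathcal D|\le B$, and $|G|\le B\nu$ pointwise for every $G\in\mathcal D$;
- $\|M-F_a\|_\nu\le\delta$ for some $a$ with $\|a\|_1\le B$.

A basis for several distributions is also a basis for their mixtures.

Throughout this section, $(\nu,\mathcal D)$ satisfies the first condition, $\nu$ is accessible, $\nu\ge U/2$, $|\nu|\le1$ and $\delta\le1/4$. We begin by adapting the norm to the data.

**Lemma 3.** *With $\mathrm{poly}(n,m,B,1/\delta)$ examples, calls and operations, one can find with high probability an evaluable measure $R\ge\nu$ such that $|R|\le6$ and*
$$\mathbb E_{P_I}|F_a/R|^2\le2\|F_a\|_R^2+\delta^2\qquad\text{whenever }\|a\|\le B. \tag{1}$$

*Proof.* Maintain $R^2=\nu^2+V$, where $V$ is a nonnegative combination of functions $|F_a|^2$ and is initially zero. Consider
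$$\Phi(R)=\mathbb E_{P_I}\ln R-|R|.$$
Initially $\Phi\ge-n\ln m-2$, and always $\Phi\le\ln|R|-|R|<0$.

In each round, first estimate $|R|$ to within $1$. If the estimate is at least $5$, replace $V$ by $V/4$. The new measure lies between $R/2$ and $\nu+R/2$, and the old mass is at least $4$. Thus $\Phi$ increases by at least $1-\ln2$.

Otherwise, put $\gamma=\delta^2/(3B^2)$ and estimate the Hermitian form
$$\Gamma(a)=\mathbb E_{P_I}|F_a/R|^2-2\|F_a\|_R^2$$
to within $\gamma$ in operator norm. If the top eigenvalue of the estimate is at most $2\gamma$, stop. Both conclusions then hold.

If it is larger, its unit eigenvector $a$ satisfies $\Gamma(a)\ge\gamma$, and we add $|F_a|^2/B^3$ to $V$. This multiplies $R$ by $\sqrt{1+t}$, where $t=|F_a/R|^2/B^3\in[0,1]$. Since $\frac12\ln(1+t)\ge t/4$ and $\sqrt{1+t}\le1+t/2$, the potential increases by at least $\gamma/(4B^3)$.

There are therefore polynomially many rounds. After $r$ rounds, $1\le R/\nu\le\sqrt{1+r}$. Every quantity to be estimated is thus an integral of a polynomially bounded function against $P_I$ or $\nu$. □

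Condition (1) forces $R$ to cover each heavy component of the data, outside a small set. The quality of the cover does not depend on that of $\nu$. This is what allows us to iterate.

**Lemma 4.** *Let $R$ be as in Lemma 3, let $A\ge1$, and put $R'=\min(R,A\nu)/6$. Suppose $M$ is a distribution with $P_I\ge wM$, and $(\nu,\mathcal D)$ is a $(B,\delta)$-basis for $M$. Then there is a set $H$ with*
$$M(H)\le2\delta+\|M\|_\nu^2/A,\qquad \mathbb E_M[\mathbf 1_{H^c}(M/R')^2]\le10^5/w^2 .$$

*Proof.* Let $F$ be the approximant of $M$. Put $H_1=\{|M-F|>M/2\}$ and $T=\sum_{H_1^c}M^3/R^2$. Then $M(H_1)\le2\delta$ and $\sum_{H_1}M^2/R\le4\delta^2$. Consequently $\|M\|_R^2\le\sqrt T+4\delta^2$ and $\|F\|_R^2\le2\sqrt T+10\delta^2$.

Outside $H_1$ we have $M\le2|F|$, so (1) gives
$$T\le\frac4w\,\mathbb E_{P_I}|F/R|^2\le\frac{16}w(\sqrt T+1).$$
Hence $T\le1024/w^2$. Take $H=H_1\cup\{M>A\nu\}$. Markov's inequality bounds $M(H)$, and outside $H$ we have $M/R'\le6\max(M/R,1)$. □

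### 3.1. A Convex Local Loss

With $I=[n]$ and $R$ from Lemma 3, define
$$L(a)=\|F_a\|_R^2-2\,\mathrm{Re}\,\mathbb E_P[F_a/R],\qquad\|a\|\le B. \tag{2}$$
This is a convex quadratic whose coefficients can be estimated as above. It can therefore be minimized to within $\delta^2$ at polynomial cost.

**Lemma 5.** *Suppose $P\ge(1-\eta')M$ for a distribution $M$, and $(\nu,\mathcal D)$ is a $(B,\delta)$-basis for $M$. Then any $\delta^2$-approximate minimizer $\hat a$ of (2) satisfies $\|F_{\hat a}-P\|_1\le9\delta+19\sqrt{\eta'}$.*

*Proof.* Let $F$ be $1-\eta'$ times the approximant of $M$. Put $\Delta=F_{\hat a}-F$ and $X=\|\Delta\|_R$. Approximate optimality gives
$$X^2\le\delta^2+2\Big|\sum(P-\overline F)\Delta/R\Big|.$$
The measure $P-(1-\eta')M$ is at most $P$ and has mass $\eta'$. By Cauchy–Schwarz, and by (1) applied to $\Delta/2$,
$$X^2\le\delta^2+2\delta X+2\sqrt{\eta'(2X^2+4\delta^2)}.$$
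It follows that $X\le3\delta+7\sqrt{\eta'}$. Finally, $\|F_{\hat a}-P\|_1\le\sqrt6X+\delta+\eta'$. □

## 4. Choosing the Local Loss

It remains to find a basis for the target. We build one on every interval, doubling the length at each stage.

### 4.1. Runs

For the analysis, fix an expression of depth $d$ for $M^\circ$. Let $\tau=c\varepsilon^2/(dnk)$ for a small universal constant $c$. Delete all mixture terms of weight below $\tau$ and renormalize each mixture. Call the result $M'$.

Generating a string involves at most $dn$ mixture choices, so $M^\circ\ge(1-k\tau)^{dn}M'$. Therefore
$$P\ge(1-\eta')M',\qquad\eta'=\eta+c\varepsilon^2\le3/4. \tag{3}$$

A *run of level $j$* is a concatenation of consecutive factors of a level-$j$ product in the expression for $M'$. There are at most $dn^3k^d$ runs. Each product is selected with probability at least $\tau^d$. Thus every run $M$ on an interval $I$ satisfies
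$$P_I\ge wM,\qquad w=\tau^d/4. \tag{4}$$
For $j\ge2$, every factor of a level-$j$ run is a mixture of level-$(j-1)$ runs.

Fix the parameters
$$K=m^2+10^5/w^2,\qquad K_*=32n^2K,\qquad\rho=(512n^5KK_*)^{-2^{d+1}},\qquad p_j=1+2^{-j}.$$
We construct accessible measures $R_I,R_I^1,\dots,R_I^d$ of mass at most one, and sets $\mathcal D_I^j$, such that every level-$j$ run $M$ on $I$ satisfies:

- **(I1)** There is a set $H(M)$ with $M(H(M))\le\rho$ and $\mathbb E_M[\mathbf 1_{H(M)^c}(M/R_I)^2]\le K$.
- **(I2)** $\mathbb E_M(M/R_I^j)^{p_j}\le K_*$.
- **(I3)** $(R_I^j,\mathcal D_I^j)$ is a $(B_j,\delta_j)$-basis for $M$.

Put $R_I^0=U$. For $|I|=1$, let $\mathcal D_I^0$ consist of the symbol indicators. Every distribution of depth zero then satisfies (I2) and (I3), with $B_0=m$ and no error.

### 4.2. The Three Steps

*Joining shorter intervals.* Divide $I$ into halves of length at most $\lceil|I|/2\rceil$. A *split* is a partition of $I$ into $t\le2d$ intervals $J_1,\dots,J_t$, each contained in one half, together with levels $j_1,\dots,j_t\in[d]$. The number of splits is at most some $Z=n^{O(1)}$. Let
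$$\nu_I=\tfrac12U+\tfrac12\operatorname*{avg}_{\text{splits}}\ R_{J_1}^{j_1}\otimes\cdots\otimes R_{J_t}^{j_t}.$$
Let $\mathcal G_I$ consist of all corresponding concatenations of elements of the sets $\mathcal D_{J_i}^{j_i}$.

**Lemma 6.** *Suppose (I2) and (I3) hold within both halves, with $B_j\le B_d$ and $\delta_j\le\delta_d\le1$. Then every run $M$ on $I$ has $\|M\|_{\nu_I}^2\le2ZK_*^{2d}$. Moreover, $(\nu_I,\mathcal G_I)$ is a $(B_*,\delta_*)$-basis for $M$, where*
$$B_*=2ZB_d^{2d},\qquad\delta_*=2d\sqrt{2Z}\,(4K_*)^d\,\delta_d .$$

*Proof.* Group the factors to the left of the midpoint into one run, and those to the right into another. At most one factor straddles the midpoint, and it is a mixture of runs of the next lower level. By induction on the level, $M$ is a mixture of concatenations of at most $2d$ runs, each within one half.

Each of these runs has norm at most $\sqrt{K_*}$ by (I2), and its approximant has norm at most $2\sqrt{K_*}$. Norms multiply under concatenation. Replace the runs by their approximants one at a time, and use $\nu_I\ge(2Z)^{-1}\bigotimes_iR_{J_i}^{j_i}$. Convexity finishes the proof. □

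*Removing exceptional sets.* Lemmas 4 and 6 will give (I1). The exceptional sets must be repaired, or their effect would grow from stage to stage. Define
$$R_I^j=\sum_{\mathcal P}\ \bigotimes_{J\in\mathcal P}\frac{R_J+R_J^{j-1}}{4n}, \tag{5}$$
where $\mathcal P$ ranges over all partitions of $I$ into intervals. The mass is at most $\sum_{t\ge1}\binom{n-1}{t-1}(2n)^{-t}\le1$. Also $R_I^j\ge U/(4n)^j$.

**Lemma 7.** *If (I1) holds on all subintervals of $I$, including $I$, then so does (I2).*

*Generating a new basis.* The sets $\mathcal G_I$ grow too quickly to be carried forward. We replace them by sets whose size depends on the level but not on the stage.

**Lemma 8.** *Let $1\le j\le d$. For every moderate $\delta_j\le1/4$ there is a moderate $\delta_{j-1}\le\delta_j$ with the following property. Suppose (I2) holds at level $j$ on $I$, and (I3) holds at level $j-1$ on all subintervals of $I$, including $I$. Then, without using examples, one can construct a set $\mathcal D_I^j$ that satisfies (I3) with probability at least $1-1/(100dn^2)$. Its parameter satisfies*
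$$\ln B_1=O(\ell^2),\qquad\ln B_j=O(\ell\ln B_{j-1}+\ell^3)\quad(j\ge2).$$

Lemmas 7 and 8 are proved in Appendix A.

### 4.3. The Algorithm

**Algorithm 1** Recursive Basis

1. For $i=0,1,\dots,\lceil\log_2n\rceil$, consider all intervals $I$ with $2^{i-1}<|I|\le2^i$.
   - If $i=0$, set $R_I=U$. Otherwise apply Lemma 3 to $(\nu_I,\mathcal G_I)$ to obtain $\widetilde R_I$, and set $R_I=\min(\widetilde R_I,A\nu_I)/6$.
   - Once these measures are available, for $j=1,\dots,d$ form all the $R_I^j$ by (5) and all the $\mathcal D_I^j$ by Lemma 8.
2. Minimize (2) using $\widetilde R_{[n]}$ and $\mathcal G_{[n]}$.
3. Return $\widehat P=|F_{\hat a}|+\delta_*\nu_{[n]}$.

*Proof of Theorem 1.* Take $A=4ZK_*^{2d}/\rho$. Choose $\delta_d$ so that $\delta_*=\min(\rho/4,c\varepsilon)$, and then choose $\delta_{d-1},\dots,\delta_0$ by Lemma 8. All these quantities are moderate. The recurrence in Lemma 8 gives $\ln B_j=O(\ell^{j+1})$, and we may take the $B_j$ increasing. Hence $\ln B_*=O(\ell^{d+1})$.

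Property (I1) holds on single positions because $K\ge m^2$. At later stages it follows from (4) and Lemmas 4 and 6. Lemma 7 then gives (I2), and Lemma 8 gives (I3). Lemma 2 shows that the measures are accessible. We make the estimates reliable enough that all steps succeed together with probability at least $0.9$.

Since $M'$ is a mixture of runs on $[n]$, (3) and Lemmas 5 and 6 give
$$\|\widehat P-P\|_1\le10\delta_*+19\sqrt{\eta+c\varepsilon^2}.$$

The ratio $\widehat P/\nu_{[n]}$ lies between $\delta_*$ and $\mathrm{poly}(B_*)$, so $\widehat P$ is accessible. Reduce the relative variance of its weight to $\delta_*^2$, and discard the weight. The law of the resulting string is within $\mathbb E|W/\mathbb EW-1|\le\delta_*$ of $\widehat P/|\widehat P|$. Normalization at most doubles the error. A sufficiently small $c$ gives both error claims.

For the running time, let $T_i$ bound the cost of one completion, or of evaluating all objects through stage $i$ on the substrings of one string. Evaluating a new $R_I$ costs $T_{i-1}+\mathrm{poly}(B_*,e^\ell)$. By Lemma 2, completing a new $R_I$ or $R_I^j$ takes a moderate number of such evaluations and of earlier completions.

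The elements of the new sets $\mathcal D_I^j$ are computed together, with $\mathrm{poly}(B_*,e^\ell)$ operations, from the values of these measures, the earlier basis elements, and a moderate number of prefix-mass estimates (Appendix A.2). Consequently
$$T_i\le e^{O(\ell)}\big(T_{i-1}+\mathrm{poly}(B_*)\big).$$
There are $O(\log n)$ stages, so $T_i\le e^{O(\ell^2)}\mathrm{poly}(B_*)$. Training and sampling use $\mathrm{poly}(B_*,e^\ell)$ such calls, for a total of $\exp(O(\ell^{d+1}))$.

Examples enter only in Lemma 3 and in (2), through expectations of functions bounded by $\mathrm{poly}(B_*)$. This proves the claim about statistical queries. □

## 5. A Matching Lower Bound

A statistical query of tolerance $\sigma$ specifies $\phi:\Sigma^n\to[-1,1]$ and receives $\mathbb E_P\phi$ to within $\sigma$.

**Theorem 9.** *Let $m=2$, $k\ge2$ and $q=\lfloor\log_2k\rfloor$, and suppose $q^d\le\sqrt n$. If an algorithm learns every distribution of depth $d$ to $\ell_1$ error below $1/4$, with probability at least $1/2$, using $t$ queries of tolerance $\sigma$, then*
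$$\frac t{4\sigma^2}+1\ge\frac12\lfloor\sqrt n\rfloor^{q^d}.$$

*Proof.* Take $\Sigma=\{\pm1\}$. Divide $[n]$ into $q^d$ intervals of length at least $\lfloor\sqrt n\rfloor$, and let $S$ contain one position from each. Put $P_S=U\cdot(1+\chi_S/2)$, where $\chi_S(y)=\prod_{i\in S}y_i$.

On $q^j$ consecutive intervals, consider the uniform distribution conditioned on the parity of the selected positions. It has depth $j$. For $j=1$ it is a mixture of $2^{q-1}$ subcubes. For larger $j$, mix over the parities of its $q$ parts. Allowing all $2^q$ patterns in the top mixture, with suitable weights, shows that $P_S$ has depth $d$.

Answer every query $\phi$ by $\mathbb E_U\phi$. By Parseval's identity, this answer is invalid for at most $1/(4\sigma^2)$ sets $S$. Distinct $P_S$ are at $\ell_1$ distance $1/2$, so the output is accurate for at most one of them. Averaging over $S$ and the algorithm's randomness proves the bound. □

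For $k=n$, a binary alphabet and a small constant $\varepsilon$, Theorems 1 and 9 show that the statistical query complexity of depth $d$ is $\exp(\Theta(\log^{d+1}n))$.

## 6. Conclusion

Bounded depth can replace spectral conditions as the hypothesis under which latent structure is learned. At every constant depth, a quasi-polynomial local loss can be found from ordinary examples without knowing the network, and the exponent is optimal for statistical queries.

The hypothesis returned is not itself a network of bounded depth. The algorithm also uses the order of the positions. Networks whose scopes are arbitrary unknown subsets remain open.

## A. Technical Proofs

### A.1. Proof of Lemma 7

We use induction on $j$. Let $M=M_1\otimes\cdots\otimes M_q$ be a level-$j$ run, with $M_c$ on the interval $J_c$. The map $M\mapsto\sum M^{1+p}/R^p$ is convex, so each factor satisfies
$$\mathbb E_{M_c}(M_c/R_{J_c}^{j-1})^{p_{j-1}}\le K_*.$$

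Read $y\sim M$ one factor at a time. Stop as soon as the substring read since the last stop belongs to the exceptional set of the corresponding run, and then start again. Each completed segment consists of a run whose substring is not exceptional, followed by one stopping factor. After the last stop there is one more run whose substring is not exceptional. These runs may be empty.

In (5), use $R_J$ on the nonempty runs and $R_J^{j-1}$ on the stopping factors. If there are $t$ stops, then
$$\frac{M(y)}{R_I^j(y)}\le4nf_0\prod_{i=1}^t16n^2f_if_i'.$$
Here $f_i$ and $f_i'$ are the likelihood ratios of the run and the stopping factor in segment $i$, and $f_0$ is that of the last run. An empty run has ratio one.

Fix the stopping positions. Retain only the conditions that each completed segment is exceptional and that each of these runs is not. Different segments are independent under $M$, as are the run and the stopping factor within a segment.

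Since $1-p_j/p_{j-1}\ge2^{-d-1}$, Hölder's inequality bounds the contribution of a completed segment to the $p_j$-th moment by
$$256n^4\rho^{2^{-d-1}}KK_*=\frac1{2n}.$$
The last run contributes at most $16n^2K$. There are at most $n^t$ choices of stopping positions, so the moment is at most $16n^2K\sum_{t\ge0}2^{-t}=K_*$. □

### A.2. Proof of Lemma 8

Write $R=R_I^j$, $\delta=\delta_j$, $\delta'=\delta_{j-1}$ and $B'=B_{j-1}$. Put $\alpha=2^{-d}$ and $\beta=\alpha/(2+\alpha)$. By (I2), every level-$j$ run $M$ on $I$ satisfies
$$\sum M^2/R\le K_*,\qquad\sum M^{2+\alpha}/R^{1+\alpha}\le K_*. \tag{6}$$

We need three lemmas. The first shows that the predictions of $R$ along a random string approximate the factors of $M$. For $x\in\Sigma^I$, let $R(\cdot_J\mid x)$ be the conditional law, under $R/|R|$, of the substring on $J$ given the part of $x$ before $J$.

**Lemma 10.** *Suppose $M=\bigotimes_{J\in\mathcal P}M_J$ satisfies (6). Define*
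$$\kappa_J(x)=\|M_J\|^2_{R(\cdot_J\mid x)},\qquad\kappa(x)=\prod_{J\in\mathcal P}\kappa_J(x).$$
*If $x$ is obtained by completing the empty prefix under $R$, then $\kappa(x)\le4K_*$ with probability at least $(4K_*)^{-4/\alpha}/8$.*

*Proof.* Let $\bar R=R/|R|\ge R$ and $f=M/\bar R$. Each $\kappa_J$ is at least one. Summing out the intervals from right to left shows that $\omega=M^2/(\bar R\kappa)$ is a probability distribution.

By (6), both $\mathbb E_\omega\kappa$ and $\mathbb E_\omega f^\alpha$ are at most $K_*$. Hence the set $E=\{\kappa\le4K_*,\ f^\alpha\le4K_*\}$ has $\omega(E)\ge1/2$. Since $\omega\le\bar Rf^2$, we get $\bar R(E)\ge(4K_*)^{-2/\alpha}/2$. Finally,
$$\Pr(x\in E)\ge(\mathbb E[W\mathbf 1_E])^2/\mathbb EW^2\ge\bar R(E)^2/2.\qquad\square$$

The second lemma replaces a real power by imaginary powers of bounded frequency.

**Lemma 11.** *For $0<\xi\le1/2$ and $s_0\ge1$, there are an explicit grid $\Theta\subset[-8,8]$ of size $s_0\xi^{-O(1)}$ and coefficients with $\sum_\theta|c_\theta|\le\xi^{-O(1)}$ such that*
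$$\Big|e^{s/2}-\sum_{\theta\in\Theta}c_\theta e^{\mathrm i\theta s}\Big|\le\xi\big(1+e^{(1+\beta)s/2}\big)\qquad(|s|\le s_0).$$

*Proof.* Let $T\ge8$ be the least integer with $e^{-\beta T/2}\le\xi$. Let $\varphi$ be the probability density proportional to
$$\left(\frac{\sin(4t/T)}{4t/T}\right)^{2T}.$$
Its Fourier transform is supported in $[-8,8]$. The displayed function is at least $1/3$ on $[-1,1]$, and its integral over $|t|>T$ is at most $\frac43\cdot16^{-T}$. Thus $\varphi$ has mass at most $2\cdot16^{-T}$ on $|t|>T$. By symmetry, $b=\int_{-T}^Te^{-t/2}\varphi(t)\,dt\ge1/2$.

Put $u(s)=e^{s/2}\mathbf 1\{s\le2T\}$ and $g=u*\varphi/b$. The range $|t|>T$ contributes at most $4e^T16^{-T}\le\xi/2$ to $g(s)$. The remaining contribution equals $e^{s/2}$ when $s\le T$. When $s>T$ it lies in $[0,e^{s/2}]$, and there $e^{s/2}\le\xi e^{(1+\beta)s/2}$.

Fourier inversion gives $g(s)=\int_{-8}^8c(\theta)e^{\mathrm i\theta s}d\theta$ with $|c|\le\|u\|_1/(2\pi b)\le e^T$. Rounding $\theta$ to a grid of mesh $\xi/(32s_0e^T)$ adds at most $\xi/2$. □

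The third lemma approximates a long concatenation using few pieces. For nonzero vectors, let $\sin(u,v)$ be the sine of the angle between their complex spans. It satisfies the triangle inequality, and its square is subadditive under concatenation. If $\|u\|=1$, then $\sin(u,v)\le\|u-v\|$.

**Lemma 12.** *Let $\mathcal P_0=\{I\},\mathcal P_1,\dots,\mathcal P_h$ be interval partitions, each obtained by dividing the parts of its predecessor into at most two. Let $\phi_{i,J}$ be a nonzero vector on $\Sigma^J$ for $i\ge1$ and $J\in\mathcal P_i$. For every integer $D\ge1$ there is a linear contraction $\Pi$ such that every nonzero $\Psi=\bigotimes_{J\in\mathcal P_h}\psi_J$ has the following properties.*

1. *$\Pi\Psi$ is a sum of at most $(2n+1)^{hD}$ vectors of norm at most $\|\Psi\|$. Each is a multiple of a concatenation of at most $D$ vectors $\psi_J$ and at most $2hD$ vectors $\phi_{i,J}$.*
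2. *Let $\Psi_J$ be the part of $\Psi$ on $J$. If $\sum_{J\in\mathcal P_i}\sin^2(\Psi_J,\phi_{i,J})\le\lambda$ for all $i\ge1$, then $\|\Psi-\Pi\Psi\|\le h(e^\lambda2^{-D})^{1/2}\|\Psi\|$.*

*Proof.* Let $E_{i,J}$ be the orthogonal projection onto $\phi_{i,J}$. Define orthogonal projections
$$\Pi_i=\sum_{S\subseteq\mathcal P_i,\ |S|\le D}\ \bigotimes_{J\in S}(\mathrm{Id}-E_{i,J})\otimes\bigotimes_{J\notin S}E_{i,J},$$
and set $\Pi=\Pi_1\cdots\Pi_h$.

Expanding the differences writes $\Pi_i$ as a signed sum of at most $(2n+1)^D$ projections. Each leaves at most $D$ parts untouched and replaces every other part by a multiple of $\phi_{i,J}$. Apply one such projection for each of $i=h,\dots,1$. A vector $\psi_J$ survives only if $J$ is untouched at step $h$. For $i\ge2$, a vector $\phi_{i,J}$ survives only if its parent is untouched at step $i-1$. This proves (1).

The ratio $\|\Psi-\Pi_i\Psi\|^2/\|\Psi\|^2$ is the probability that a sum $X$ of independent Bernoulli variables, with means $\sin^2(\Psi_J,\phi_{i,J})$, exceeds $D$. It is at most $2^{-D}\mathbb E2^X\le2^{-D}e^\lambda$. Since the $\Pi_i$ are contractions, $\|\Psi-\Pi\Psi\|\le\sum_i\|\Psi-\Pi_i\Psi\|$. This proves (2). □

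**Construction.** Draw a pool of $N$ strings by completing the empty prefix under $R$. For each pool string $x$ and each $J\subseteq I$, define
$$Q_J^x=\widetilde Q_J^x+R_J^{j-1}/n,\qquad\text{where}\quad R(\cdot_J\mid x)\le\widetilde Q_J^x\le(1+1/n)R(\cdot_J\mid x).$$
The function $\widetilde Q_J^x$ is a slightly rescaled ratio of prefix-mass estimates. We fix the random choices of the estimator once, so that it is a deterministic function. With $\mathrm{poly}(n,\ell)$ completions per estimate, a union bound over the at most $2m^n$ prefixes gives the inequalities everywhere, with the required probability. Note that $1\le|Q_J^x|\le1+2/n$.

Let $h=\lceil\log_2n\rceil$. For $\theta\in\Theta$ put $z=1/2+\mathrm i\theta$. A *piece* on $J$ is a function of one of the forms
$$(Q_J^x)^z\qquad\text{or}\qquad G\cdot(Q_J^x)^{z-1},\quad G\in\mathcal D_J^{j-1}.$$
A *raw element* is $R^{1-z}$ times a concatenation of pieces covering $I$, of which at most $D$ have the second form.

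- For $j\ge2$, we allow any partition into at most $3hD$ intervals, and any pool string for each piece.
- For $j=1$, we use the partition into single positions, and a common pool string.

Let $\mathcal E$ be the set of strings on which some raw element exceeds $B_jR$ in modulus. The set $\mathcal D_I^j$ consists of the raw elements multiplied by $\mathbf 1_{\mathcal E^c}$. The parameters $N,\Theta,D,B_j$ are chosen below and do not depend on the run.

**Step 1: reference measures.** Fix a run $M=\bigotimes_cM_c$, with $M_c$ on $J_c$. Repeatedly halving its list of factors gives partitions $\mathcal P_0,\dots,\mathcal P_h$ as in Lemma 12, ending with the intervals $J_c$. The distribution $M$ is a product over each of them.

By Lemma 10 and a union bound, a moderate $N$ ensures the following for all runs and all $i$. The pool contains a string $x_i$ with $\kappa(x_i)\le4K_*$ for the partition $\mathcal P_i$.

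For $J\in\mathcal P_i$, write $Q_{i,J}=Q_J^{x_i}$ and $\chi_{i,J}=\|M_J-Q_{i,J}\|^2_{Q_{i,J}}$. Then $\chi_{i,J}\le\kappa_J(x_i)-1+2/n$. Since $\min(1,t)\le\log_2(1+t)$ for $t\ge0$,
$$\sum_{J\in\mathcal P_i}\min(1,\chi_{i,J})\le\log_2(4K_*)+2. \tag{7}$$

Put $Q_c=Q_{h,J_c}$ and $\mu=\bigotimes_cQ_c$. Then $|\mu|\le e^2$ and $\|M\|_\mu^2\le4K_*$. The algorithm does not know $\mu$, because it does not know the intervals $J_c$.

**Step 2: changing the norm.** Let $s=\ln(\mu/R)$. The lower bounds following (5) give $|s|\le s_0$ for some $s_0=O(n\ell)$. Put $v=M/\sqrt\mu$, so that $ve^{s/2}=M/\sqrt R$ and $\|v\|^2\le4K_*$. By Hölder's inequality and (6),
$$\|ve^{(1+\beta)s/2}\|^2=\sum\frac{M^2\mu^\beta}{R^{1+\beta}}\le|\mu|^\beta\Big(\sum\frac{M^{2+\alpha}}{R^{1+\alpha}}\Big)^{1-\beta}\le e^2K_*.$$

Apply Lemma 11 with $\xi=\delta/(20\sqrt{K_*})$, and multiply its inequality by $v$. Since $\sqrt R\,ve^{\mathrm i\theta s}=R^{1-z}M\mu^{z-1}$, we obtain
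$$\Big\|M-\sum_\theta c_\theta R^{1-z}\Psi^\theta\Big\|_R\le\frac\delta4,\qquad\Psi^\theta=\bigotimes_c\psi_c,\quad\psi_c=M_cQ_c^{z-1}. \tag{8}$$
Both $|\Theta|$ and $C_0=1+\sum_\theta|c_\theta|$ are moderate, and $\|\Psi^\theta\|\le2\sqrt{K_*}$.

For every function $X$ we have $\|R^{1-z}X\|_R=\|X\|$. It therefore suffices to approximate the concatenations $\Psi^\theta$ in the ordinary $\ell_2$ norm.

**Step 3: reducing the number of pieces.** Take $\phi_{i,J}=Q_{i,J}^z$. The map $t\mapsto t^{2z}$ is $17$-Lipschitz on $[0,\infty)$, and $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$. Hence
$$\|M_J^z-Q_{i,J}^z\|\le17\sqrt{\chi_{i,J}}.$$
Also $\|\psi_c-Q_c^z\|=\sqrt{\chi_{h,J_c}}$, so $\|\psi_c-M_c^z\|\le18\sqrt{\chi_{h,J_c}}$.

The vectors $M_J^z$ have unit norm and factor over the intervals $J_c$. Comparing both $\Psi_J^\theta$ and $\phi_{i,J}$ with $M_J^z$ gives
$$\sin^2(\Psi_J^\theta,\phi_{i,J})\le2\cdot18^2\Big(\min(1,\chi_{i,J})+\sum_{J_c\subseteq J}\min(1,\chi_{h,J_c})\Big).$$
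By (7), Lemma 12 applies with $\lambda=O(\ell)$. Some $D=O(\ell)$ therefore gives $\|\Psi^\theta-\Pi\Psi^\theta\|\le\delta/(8C_0)$.

**Step 4: using the previous level.** By (I3) and convexity, each $M_c$ has an approximant $F_c$ in the span of $\mathcal D_{J_c}^{j-1}$, with coefficient norm at most $B'$. Put $\widetilde\psi_c=F_cQ_c^{z-1}$ and $\widetilde\Psi^\theta=\bigotimes_c\widetilde\psi_c$.

Since $Q_c\ge R_{J_c}^{j-1}/n$, we have $\|\psi_c-\widetilde\psi_c\|\le\sqrt n\,\delta'$. Also $\|\psi_c\|^2\ge1/|Q_c|\ge1/2$. For a sufficiently small moderate $\delta'$, it follows that $\|\widetilde\psi_c\|\ge1/2$ and
$$\|\Psi^\theta-\widetilde\Psi^\theta\|\le\big((1+\sqrt{2n}\,\delta')^n-1\big)\|\Psi^\theta\|\le\delta/(8C_0).$$
As $\Pi$ is a contraction, (8) shows that the function
$$F=\sum_\theta c_\theta R^{1-z}\,\Pi\widetilde\Psi^\theta$$
satisfies $\|M-F\|_R\le\delta/2$. Here $\Pi$ is the operator corresponding to $\theta$.

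For $j\ge2$, apply Lemma 12(1) and expand the at most $D$ functions $F_c$ surviving in each term. This writes $F$ as a combination of raw elements. Because $\|\phi_{i,J}\|\ge1$ and $\|\widetilde\psi_c\|\ge1/2$, its coefficients have $\ell_1$ norm at most
$$3C_0\sqrt{K_*}\,(2n+1)^{hD}(2B')^D.$$
There are at most $|\Theta|(2nN+1)^{3hD}(B')^D$ raw elements, and each has $\|\cdot\|_R$ norm at most $e(\sqrt nB')^D$. All three quantities are bounded by some $Y$ with $\ln Y=O(\ell\ln B'+\ell^3)$.

For $j=1$, the intervals $J_c$ are single positions. Use just $\Pi_h$ in place of $\Pi$. The error bounds still hold, and all pieces use the pool string $x_h$. There are at most $|\Theta|N(nm+1)^D$ raw elements, and the exponent $hD$ in the coefficient bound becomes $D$. Thus $\ln Y=O(\ell^2)$.

**Step 5: truncation.** Markov's inequality and a union bound give $R(\mathcal E)\le Y^3/B_j^2$. By Hölder's inequality and (6),
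$$\|M\mathbf 1_{\mathcal E}\|_R^2\le K_*R(\mathcal E)^\beta.$$
Take $B_j=Y^2(4K_*/\delta^2)^{1/\beta}$. The right side is then at most $\delta^2/4$, so $\|M-F\mathbf 1_{\mathcal E^c}\|_R\le\delta$. The size, coefficient and pointwise bounds required of a $(B_j,\delta)$-basis all hold, and $\ln B_j$ has the stated order. □

## References

Aden-Ali, I. and Ashtiani, H. On the sample complexity of learning sum-product networks. *AISTATS*, 2020.

Bailly, R., Denis, F., and Ralaivola, L. Grammatical inference as a principal component analysis problem. *ICML*, 2009.

Balle, B., Quattoni, A., and Carreras, X. Local loss optimization in operator models: A new insight into spectral learning. *ICML*, 2012.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

Chen, S. and Moitra, A. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.

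Cryan, M., Goldberg, L. A., and Goldberg, P. W. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing*, 2001.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

Feldman, J., O'Donnell, R., and Servedio, R. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 2008.

Gatmiry, K., Kelner, J., and Lee, H. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

Gordon, S., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*, 2024.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *COLT*, 2009.

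Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

Li, J. Q. and Barron, A. R. Mixture density estimation. *NIPS*, 1999.

Linial, N., Mansour, Y., and Nisan, N. Constant depth circuits, Fourier transform, and learnability. *JACM*, 1993.

Liu, J. S. *Monte Carlo Strategies in Scientific Computing*. Springer, 2001.

Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

Parikh, A. P., Song, L., and Xing, E. P. A spectral algorithm for latent tree graphical models. *ICML*, 2011.

Poon, H. and Domingos, P. Sum-product networks: A new deep architecture. *UAI*, 2011.
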